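# Certified state estimation of interior acoustic fields from few random sensors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider a field of $L^2$ norm at most one that satisfies the homogeneous Helmholtz equation in a bounded domain of $\mathbb R^d$, $d\ge2$. The boundary conditions are unknown, and the wavenumber is known only to lie in $[k/2,k]$. We bound the $L^2$ error of any given state estimate on an interior subdomain, with high probability and up to a tolerance $\epsilon$. The bound consists of the misfit at uniformly random points, the noise level, and the distance of the estimate from the set of admissible solutions. The number of points required is
$$O\big((k\log 2k)^{(d-1)/2}+(\log\log 1/\epsilon)^{d-1}\big).$$
For readings whose precision is a fixed fraction of $\epsilon$, this count is optimal among adaptive randomized tests, up to logarithms of $k$. Deterministic tests need at least order $(k+\log1/\epsilon)^{d-1}$ readings. With more points, the bound holds uniformly over any linear or rational reduced model, and gives quasi-optimal interior estimates without an inf-sup condition. The main tool is a three-ball inequality, with constants independent of $k$, from the complement of an arbitrary set of measure $ck^{-(d-1)/2}$.

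KEY WORDS: variational data assimilation; *a posteriori* error bounds; random sensors; Helmholtz equation; propagation of smallness

## 1. INTRODUCTION

A residual can certify the error of a reduced model relative to a mathematical model. It cannot certify the error relative to a physical system whose wall impedances, sources and sound speed are imperfectly known. That requires measurements, and we ask how many.

Our starting point is the parameterized-background data-weak (PBDW) method of Maday, Patera, Penn and Yano [1], which estimates a field from an $N$-dimensional background space and $M\ge N$ observations. Its *a priori* bound involves an inf-sup constant, which the sensors must be chosen to control. Its *a posteriori* estimate compares two reconstructions and was observed to underestimate the error. The acoustic experiment in [1] was finally assessed by the root-mean-square misfit at unused microphone positions.

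For a general field such a misfit proves nothing, because the error may be concentrated between the sensors. We show that for an interior acoustic field it does give a rigorous bound, provided that the positions are random. The number of positions needed is close to the square root of the number of propagating modes.

We first relate this to work on state estimation. The optimality of PBDW for given sensors was established in [2], and sensors adapted to the background are constructed in [3, 4]. The closest work on validation is that of Taddei, Penn and Patera [5], who estimate the error by Monte Carlo sampling, with asymptotic confidence intervals. Finite-sample guarantees are available when one can apply dense random functionals [6, 7], which a microphone does not supply. Chardon, Cohen and Daudet [8] analyze least squares with $N$ Fourier–Bessel functions at known wavenumber. Their criterion controls the error on the whole domain, and it needs at least order $N^2$ uniform samples in a disc. Exact identification of analytic models from finitely many random measurements is treated in [9].

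We next turn to the analysis. Iterated logarithms enter the theory of elliptic equations through the arguments of Carleman and Domar [10, 11]. Logunov and Papazov [12] combined these with three-ball inequalities, and Nazarov, Polterovich and Sodin [13] proved a related planar area bound. Section 3.4 is a quantitative version of this known mechanism. The difficulty is the frequency: the constant in the usual three-ball inequality grows exponentially with $k$ [14]. Frequency-uniform estimates are known from open sets under convexity conditions [14, 15], whereas random sampling requires arbitrary measurable sets. The passage from such an estimate to a finite sample follows the small-ball method [16].

Under the assumptions in the summary, the contributions are the following.

1. We prove a frequency-uniform three-ball inequality from the complement of any set of measure $ck^{-(d-1)/2}$ (Proposition 3). This order is sharp. The inequality also covers differences of solutions with different wavenumbers.
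2. We obtain a finite-sample interior error bound, with reliability constant arbitrarily close to one, for any given estimate, including the PBDW estimate (Theorem 2).
3. We show that uniformly random sensors give quasi-optimal interior estimates for any given linear or rational background (Theorem 3). For a $P$-parameter reduced basis model with $N$ basis functions, the count is proportional to $P\log N$ at fixed $k$ and $\epsilon$. It can therefore be smaller than $N$.
4. We prove lower bounds for finite-precision validation, which match in $\epsilon$ and match up to logarithms in $k$ (Theorem 4).

Section 2 states the problem. Section 3 contains the deterministic analysis, Section 4 treats finitely many observations, and Section 5 proves the lower bounds.

## 2. FORMULATION

### 2.1. Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and open, with the unit of length chosen so that $|\Omega|=1$. The region of interest is a nonempty open set $\Omega_0\Subset\Omega$. Functions are complex valued, $\|\cdot\|_W$ is the $L^2(W)$ norm, $B_r(x)$ is an open ball, and $B_r=B_r(0)$.

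For $k\ge1$, the admissible fields are
$$\mathcal H=\{v:\ \|v\|_\Omega\le1,\ \ \nabla^2v+\kappa^2v=0\text{ in }\Omega\text{ for some }\kappa\in[k/2,k]\}.$$
We assume that the true field $u$ belongs to $\mathcal H$. No boundary condition is imposed.

For $k>0$, let $\mathcal S_k(D)$ be the set of sums $u_1+u_2$, where $(\nabla^2+\kappa_j^2)u_j=0$ in $D$ and $\kappa_1,\kappa_2\in[k/2,k]$. Differences of admissible fields lie in $\mathcal S_k(\Omega)$.

For a tolerance $0<\epsilon\le \mathrm e^{-\mathrm e}$, set
$$L=\log\log(1/\epsilon),\qquad Q=L^{d-1}+\big(k\min\{L,\log 2k\}\big)^{(d-1)/2}.\tag{1}$$
Constants $c,C>0$ depend only on $d$ in Sections 3.1–3.3. Elsewhere they may also depend on the domains and on the parameters $\eta,\lambda$ introduced below. They never depend on $k$, $\epsilon$, the fields or the background.

### 2.2. Observations and error estimator

We draw $x_1,\dots,x_M$ independently and uniformly in $\Omega$ and record
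$$y_m=u(x_m)+\xi_m,\qquad|\xi_m|\le\sigma .$$
The errors $\xi_m$ are otherwise arbitrary. For a state estimate $w\in L^2(\Omega)$, define
$$\mathcal E(w)=\Big(\frac1M\sum_{m=1}^M|y_m-w(x_m)|^2\Big)^{1/2},\qquad \rho(w)=\inf_{v\in\mathcal H}\|w-v\|_\Omega,$$
$$\Delta(w)=\mathcal E(w)+2\rho(w)+\sigma.\tag{2}$$
The term $\rho(w)$ requires no measurements. Any $v\in\mathcal H$ provides an upper bound for it, and it vanishes if $w\in\mathcal H$.

### 2.3. Background models

A *background of type $(P,n)$*, with $P,n\ge1$, is a nonempty family
$$\mathcal V=\{w_\mu=a(\mu,\cdot)/b(\mu):\ \mu\in\mathcal D\subset\mathbb R^P\}.$$
Here $a$ and $b$ are polynomials in $\mu$ of degree at most $n$, the coefficients of $a$ belong to $C(\Omega)\cap L^2(\Omega)$, and $b\ne0$ on $\mathcal D$. The members of $\mathcal V$ need not solve any equation.

An $N$-dimensional complex subspace of $C(\Omega)\cap L^2(\Omega)$ has type $(2N,1)$. A Galerkin model with $N$ such basis functions, whose matrix is invertible on $\mathcal D$ and whose matrix and load are quadratic in $\mu$, has type $(P,2N)$ by Cramer's rule.

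## 3. UNLIMITED-OBSERVATIONS ANALYSIS

We show that a field in $\mathcal S_k(\Omega)$ is controlled on $\Omega_0$ by its values outside *any* set of measure $c/Q$.

### 3.1. Polynomial approximation

**Proposition 1.** There are $R_0\ge4$ and $C_0\ge1$ such that the following hold for $k,r>0$, $f\in\mathcal S_k(B_{R_0r})$ and every integer $n\ge C_0(1+kr)$.

(a) Some polynomial $q$ of degree less than $n$ satisfies $\|f-q\|_{B_r}\le4^{-n}\|f\|_{B_{R_0r}}$.

(b) If $F$ is measurable and $|F\cap B_r|\le|B_r|/2$, then
$$\|f\|_{B_r}\le(16d)^n\|f\|_{B_r\setminus F}+4^{-n}\|f\|_{B_{R_0r}}.$$

*Proof.* By scaling, take $r=1$. The function $f$ solves $(\nabla^2+\kappa_1^2)(\nabla^2+\kappa_2^2)f=0$. Interior elliptic estimates on a ball of radius $\min\{h,1/k\}$ give
$$|f(x)|\le C(k+1/h)^{d/2}\|f\|_{B_h(x)},\qquad|\nabla f(x)|\le C(k+1/h)\sup_{B_h(x)}|f|.\tag{3}$$
Directional derivatives of $f$ belong to the same class. Apply the second estimate $n$ times with $h=(R_0-2)/n$, and then the first with $h=1$. Since $n!\ge(n/\mathrm e)^n$, the Taylor polynomial $q$ of degree $n-1$ satisfies
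$$\|f-q\|_{B_1}\le C(1+k)^{d/2}\big[C(k/n+2/R_0)\big]^n\|f\|_{B_{R_0}}\le(128d)^{-n}\|f\|_{B_{R_0}},$$
provided that $R_0$ and $C_0$ are large. This proves (a).

The Remez inequality of Brudnyi and Ganzburg [17] states that
$$\sup_B|q|\le(4d|B|/|W|)^{\deg q}\sup_W|q|$$
for a ball $B$ and a subset $W$ of positive measure. It extends to complex $q$ by taking real parts of unimodular multiples. Let $W$ consist of the points of $B_1\setminus F$ at which $|q|^2\le4|B_1|^{-1}\|q\|^2_{B_1\setminus F}$. Then $|W|\ge|B_1|/4$, and hence $\|q\|_{B_1}\le(16d)^n\|q\|_{B_1\setminus F}$. The triangle inequality gives (b), because $((16d)^n+1)(128d)^{-n}\le4^{-n}$. □

We shall use an elementary optimization. Suppose that $0\le a\le Y$, $A\ge2$, and $X\le A^na+A2^{-n}Y$ for all integers $n\ge n_0\ge1$. Taking $n=n_0+\lceil\log(Y/a)/\log 2A\rceil$, or $n\to\infty$ if $a=0$, gives
$$X\le2A^{n_0+1}a^\alpha Y^{1-\alpha},\qquad\alpha=\log2/\log2A.\tag{4}$$
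Thus Proposition 1(b) implies the standard inequality
$$\|f\|_{B_r}\le C\mathrm e^{Ckr}\|f\|_{B_{Rr}\setminus F}^\alpha\|f\|_{B_{Rr}}^{1-\alpha}\qquad\text{if }|F\cap B_r|\le|B_r|/2.\tag{5}$$
It remains true if $R\ge R_0$ is increased or $\alpha>0$ is decreased. Our next aim is to remove the exponential factor when $F$ is smaller.

### 3.2. Fields with few angular modes

Let $\Lambda$ be the square root of the nonnegative Laplacian on $S^{d-1}$, acting in the angular variable. On spherical harmonics of degree $\ell$, its eigenvalue lies in $[\ell,\ell+d]$. Let $\Pi_t$ be its spectral projector for $[0,t]$. This is an orthogonal projection in $L^2(B_r)$ for every $r$.

For $k\ge1$, put $K=(3C_0+d)k$. Then $\Pi_K$ fixes all polynomials of degree less than $\lceil C_0(1+k)\rceil$. Proposition 1(a) therefore gives
$$\|f-\Pi_Kf\|_{B_1}\le4^{-k}\|f\|_{B_{R_0}},\qquad f\in\mathcal S_k(B_{R_0}).\tag{6}$$

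Write $\mathsf E_sg(x)=\int_{S^{d-1}}\mathrm e^{isx\cdot\omega}g(\omega)\,d\omega$, and let $\|g\|$ be the $L^2(S^{d-1})$ norm. For a spherical harmonic $Y$ of degree $\ell$, and $\nu=\ell+d/2-1$, the Funk–Hecke formula reads
$$\mathsf E_sY(r\omega)=(2\pi)^{d/2}i^\ell(sr)^{1-d/2}J_\nu(sr)Y(\omega).$$
Consequently,
$$\|\mathsf E_sY\|^2_{B_r}=(2\pi)^ds^{-d}\,\mathcal I_\nu(sr)\|Y\|^2,\qquad\mathcal I_\nu(X)=\int_0^XtJ_\nu(t)^2dt.\tag{7}$$

We need the lower bound
$$\mathcal I_\nu(X)\ge cX\qquad\text{for }X\ge4\nu+4.\tag{8}$$
To see it, note that $y=\sqrt t\,J_\nu(t)$ solves $y''+Vy=0$, with $V=1-(\nu^2-\frac14)/t^2$. For $t\ge2\nu+1$, the function $V$ is monotone and $|V-1|\le\frac14$. The energy $H=y'^2+Vy^2$ satisfies $|H'|\le\frac43|V'|H$ and tends to $2/\pi$, so $H\ge c$ there. Since $|y''|\le\frac54|y|$, interpolation gives $\int_t^{t+1}H\le C\int_t^{t+1}y^2$. Summing over unit intervals proves (8).

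By separation of variables, if $f\in\mathcal S_k(B_r)$, then $\Pi_{4K}f$ has the form
$$v=\mathsf E_{\kappa_1}g_1+\mathsf E_{\kappa_2}g_2,\qquad g_j=\Pi_{4K}g_j,\quad\kappa_j\in[k/2,k].\tag{9}$$

**Proposition 2.** There is $R_1\ge1$ such that, for $k\ge1$, every $v$ of the form (9) and every measurable $G\subset B_{R_1}$,
$$\|v\|_G\le C\big(|G|\,k^{(d-1)/2}\big)^{1/(d+1)}\|v\|_{B_{R_1}}.$$

*Proof.* Put $p=2(d+1)/(d-1)$, $m=k^{-(d-1)/2}$ and $B=B_{R_1}$. For $s\in[k/2,k]$ we have
$$\|\mathsf E_sg\|_{L^p(\mathbb R^d)}\le Ck^{1/p}m\|g\|,\qquad\|\mathsf E_sg\|_B\le Cm\|g\|.\tag{10}$$
These are the Stein–Tomas theorem [18, Chapter IX] and the trace estimate of Agmon and Hörmander [19], after scaling. If $R_1$ is large, (7), (8) and orthogonality also give
$$\|\mathsf E_sg\|_{B_{R_1/2}}\ge cm\|g\|\qquad\text{whenever }g=\Pi_{4K}g.\tag{11}$$

The two terms of $v$ may nearly cancel, so we first separate them. Let $D=|\kappa_1-\kappa_2|$, $D_*=\min\{1,D\}$ and $u_2=\mathsf E_{\kappa_2}g_2$. Choose $0\le\chi\in C_c^\infty(B)$ equal to one on $B_{R_1/2}$. Since $(\nabla^2+\kappa_1^2)v=(\kappa_1^2-\kappa_2^2)u_2$, integration by parts yields
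$$(\kappa_1^2-\kappa_2^2)\int\chi|u_2|^2=\int v\;\overline{\big[(\kappa_1^2-\kappa_2^2)\chi u_2+2\nabla\chi\cdot\nabla u_2+u_2\nabla^2\chi\big]} .$$
We have $kD\le|\kappa_1^2-\kappa_2^2|\le2kD$ and $\nabla u_2=i\kappa_2\mathsf E_{\kappa_2}(\omega g_2)$. Hence (10) and (11) imply
$$Dm^2\|g_2\|^2\le C(1+D)\,m\|g_2\|\,\|v\|_B,$$
and so $D_*m\|g_2\|\le C\|v\|_B$.

Now write $v=\mathsf E_{\kappa_1}(g_1+g_2)+z$, where $z=(\mathsf E_{\kappa_2}-\mathsf E_{\kappa_1})g_2$. Apply (10) directly if $D\ge1$. If $D<1$, apply it to $\partial_s\mathsf E_sg_2=ix\cdot\mathsf E_s(\omega g_2)$ and integrate in $s$. In both cases,
$$\|z\|_B+k^{-1/p}\|z\|_{L^p(B)}\le CD_*m\|g_2\|\le C\|v\|_B .$$
By (11), $m\|g_1+g_2\|\le C\|v-z\|_B\le C\|v\|_B$. Another application of (10) gives $\|v\|_{L^p(B)}\le Ck^{1/p}\|v\|_B$. Hölder's inequality completes the proof, since $\frac12-\frac1p=\frac1{d+1}$. □

### 3.3. A frequency-uniform three-ball inequality

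**Proposition 3.** There are $R>1$, $\alpha\in(0,1)$ and $c_0,C>0$, depending only on $d$, with the following property. If $k,r>0$, $f\in\mathcal S_k(B_{Rr})\cap L^2(B_{Rr})$, and $F$ is measurable with
$$|F\cap B_{Rr}|\le c_0r^d(1+kr)^{-(d-1)/2},$$
then
$$\|f\|_{B_r}\le C\|f\|^\alpha_{B_{Rr}\setminus F}\|f\|_{B_{Rr}}^{1-\alpha}.\tag{12}$$

*Proof.* Take $r=1$, $R=R_1(1+2R_0)$ and $c_0\le|B_1|/2$. By (4), it suffices to find $A=A(d)$ such that
$$\|f\|_{B_1}\le A^n\|f\|_{B_R\setminus F}+A2^{-n}\|f\|_{B_R}\qquad\text{for all integers }n\ge1.\tag{13}$$
If $n\ge k$, this follows from Proposition 1(b), with $\lceil2C_0\rceil n$ in place of $n$. Suppose therefore that $1\le n<k$.

*We first filter in angle.* Let
$$\phi(t)=\Big(\frac{\sin(t/K)}{t/K}\Big)^n,\qquad v=\Pi_{4K}\phi(\Lambda)f .$$
Then $v$ has the form (9). Since $\phi\ge(\sin1)^n$ on $[0,K]$ and $|\phi|\le4^{-n}$ on $[4K,\infty)$,
$$\|\Pi_Kf\|_{B_1}\le(\sin1)^{-n}\|v\|_{B_1},\qquad\|\phi(\Lambda)f-v\|_{B_R}\le4^{-n}\|f\|_{B_R}.\tag{14}$$
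Moreover, $\phi$ is the Fourier transform of an even probability measure supported in $[-n/K,n/K]$. Thus $\phi(\Lambda)$ is an average of the wave propagators $\cos(t\Lambda)$ with $|t|\le n/K$.

Put $h=R_1n/K\le R_1$. Finite speed of propagation on the sphere, as used in [20], and the bound $|\phi|\le1$ give
$$\|\phi(\Lambda)f\|_W\le\|f\|_{W^+}.\tag{15}$$
Here $W\subset B_{R_1}$ is measurable, and $W^+\subset B_R$ is any measurable set containing all points within distance $h$ of a point of $W$.

*We next discard the points near which $F$ is dense.* Set
$$G=\{x\in B_{R_1}:\ |F\cap B_{2h}(x)|>|B_{2h}|/2\},\qquad W=B_{R_1}\setminus G.$$
Fubini's theorem gives $|G|\le2|F\cap B_R|$. For small $c_0$, Proposition 2 then gives $\|v\|_G\le\frac12\|v\|_{B_{R_1}}$. Therefore
$$\|v\|_{B_1}\le\|v\|_{B_{R_1}}\le2\|v\|_W.\tag{16}$$

*We finally recover $f$ near $W$.* Choose a maximal $h$-separated subset $\{z_i\}$ of $W$. The union of the balls $B_{2h}(z_i)$ is an admissible $W^+$. The balls $B_{2R_0h}(z_i)$ lie in $B_R$ and have bounded overlap.

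Since $z_i\notin G$ and $kh\le Cn$, Proposition 1(b) applies on each $B_{2h}(z_i)$, with a fixed integer multiple of $n$ in place of $n$. Summing the squares gives
$$\|f\|_{W^+}\le C^n\|f\|_{B_R\setminus F}+C4^{-n}\|f\|_{B_R}.$$
Combining this with (6) and (14)–(16), we obtain
$$\|f\|_{B_1}\le C(\sin1)^{-n}\big(C^n\|f\|_{B_R\setminus F}+4^{-n}\|f\|_{B_R}\big)+4^{-k}\|f\|_{B_R}.$$
Since $4\sin1>2$ and $k>n$, this proves (13). □

The proof balances two scales. Removing the high angular modes to accuracy $4^{-n}$ mixes values over a distance of order $n/k$. On that scale, polynomial approximation loses only a factor $C^n$, whatever the value of $k$. From now on we use the same $R$ and $\alpha$ in (5) and (12).

### 3.4. From balls to domains

**Proposition 4.** Let $D_0\Subset D_1$ be bounded open sets, $f\in L^2(D_1)$, $F$ measurable, $C_*\ge1$, and $\varphi$ a positive nondecreasing function. Assume that
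$$\|f\|_{B_r(x)}\le C_*\|f\|^\alpha_{B_{Rr}(x)\setminus F}\|f\|^{1-\alpha}_{B_{Rr}(x)}$$
whenever $B_{Rr}(x)\subset D_1$ and $|F\cap B_{Rr}(x)|\le r\varphi(r)$. There are $c,C>0$, depending only on $d,D_0,D_1$, such that, if $T\ge1$ and $|F|\le c\,\varphi(c/T)$, then
$$\|f\|_{D_0}\le(CC_*)^{1/\alpha}\big(\|f\|_{D_1\setminus F}+\exp(-\mathrm e^T)\|f\|_{D_1}\big).$$

*Proof.* Let $\tau(x)=\operatorname{dist}(x,D_0)$ and $d_0=\operatorname{dist}(D_0,\mathbb R^d\setminus D_1)$. Call $s\in(0,d_0]$ *good* if
$$|F\cap\{|\tau-s|<t\}|\le20\,t|F|/d_0\qquad\text{for every }t>0.$$
By Vitali's covering lemma on the line, the levels that are not good have measure at most $d_0/2$.

Put $J=\lceil T/\alpha\rceil$ and $h=d_0/(4J)$, and divide $(0,d_0]$ into $4J$ intervals of length $h$. At least $2J$ of them contain a good level. Taking every second one, we find good levels $s_1<\dots<s_J$ with $s_1>h$ and $s_j-s_{j-1}>h$.

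Fix a good level $s>h$. For $\tau(x)<s-h$, let $r(x)=(s-\tau(x))/(2R)\ge h/(2R)$. On $B_{Rr(x)}(x)$ we have $s-3Rr(x)<\tau<s-Rr(x)$. Hence
$$|F\cap B_{Rr(x)}(x)|\le60R\,r(x)|F|/d_0\le r(x)\varphi(r(x)),$$
if $c$ is small. The assumed inequality therefore holds on all these balls.

Choose disjoint balls $B_{r(z_i)/5}(z_i)$ whose fivefold dilates cover $\{\tau<s-h\}$. If a point $y$ lies in $B_{Rr(z_i)}(z_i)$, then $Rr(z_i)$ is within a factor three of $s-\tau(y)$. Disjointness thus shows that the balls $B_{Rr(z_i)}(z_i)$ have bounded overlap. Summing squares and applying Hölder's inequality gives
$$\|f\|_{\{\tau<s-h\}}\le CC_*\|f\|^\alpha_{D_1\setminus F}\|f\|^{1-\alpha}_{\{\tau<s\}}.$$

We may assume $f\ne0$. Let $Z=\|f\|_{D_1\setminus F}+\exp(-\mathrm e^T)\|f\|_{D_1}$, and put $m_0=\|f\|_{D_0}/Z$ and $m_j=\|f\|_{\{\tau<s_j\}}/Z$. Then $m_{j-1}\le CC_*m_j^{1-\alpha}$ and $m_J\le\exp(\mathrm e^T)$. Since $(1-\alpha)^J\le\mathrm e^{-T}$, iteration gives $m_0\le\mathrm e\,(CC_*)^{1/\alpha}$. □

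### 3.5. Stability under removal of a small set

**Theorem 1.** For each $\eta\in(0,1]$ there is $c=c(\Omega,\Omega_0,\eta)>0$ with the following property. If $k\ge1$, $0<\epsilon\le\mathrm e^{-\mathrm e}$, $f\in\mathcal S_k(\Omega)\cap L^2(\Omega)$, and $F$ is measurable with $|F|\le c/Q$, then
$$\|f\|_{\Omega_0}\le(1+\eta)\|f\|_{\Omega\setminus F}+\epsilon\|f\|_\Omega.\tag{17}$$

*Proof.* Fix open sets $\Omega_0\Subset\Omega_1\Subset\Omega_2\Subset\Omega$. Apply Proposition 4 to $\Omega_1\Subset\Omega_2$, using (12) and $\varphi(r)=c_0(r^2/(1+kr))^{(d-1)/2}$. This gives, for $T\ge1$,
$$\|f\|_{\Omega_1}\le C\big(\|f\|_{\Omega\setminus F}+\exp(-\mathrm e^T)\|f\|_{\Omega_2}\big)\quad\text{if }|F|\le c\,(T(T+k))^{-(d-1)/2}.\tag{18}$$
Apply it also to $\Omega_2\Subset\Omega$, using (5), $\varphi(r)=|B_1|r^{d-1}/2$ and $T=L$. For some $C_1\ge\mathrm e$,
$$\|f\|_{\Omega_2}\le\mathrm e^{C_1k}\big(\|f\|_{\Omega\setminus F}+\epsilon\|f\|_\Omega\big)\quad\text{if }|F|\le cL^{1-d}.\tag{19}$$
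Take $T=\min\{L,\log(C_1k)\}$ in (18). Both conditions on $F$ follow from $|F|\le c/Q$. If $T=L$, we use (18) directly. Otherwise $\exp(-\mathrm e^T)=\mathrm e^{-C_1k}$, and we insert (19) into (18). In either case,
$$\|f\|_{\Omega_1}\le C_2\big(\|f\|_{\Omega\setminus F}+\epsilon\|f\|_\Omega\big).\tag{20}$$

It remains to improve the constant. Cover $\Omega_0$ by a fixed finite family of balls of radius $r$ whose $R$-fold dilates lie in $\Omega_1$. Suppose that $kr\ge1$. On each ball, rescale and split $f$ into $\Pi_{4K}f$ and a remainder. Proposition 2 and (6) give
$$\|f\|_{F\cap\Omega_0}\le C\Big[\big(|F|k^{(d-1)/2}\big)^{1/(d+1)}+4^{-kr}\Big]\|f\|_{\Omega_1}.$$
For every $k\ge1$, (3) also gives $\|f\|_{F\cap\Omega_0}\le C|F|^{1/2}k^{d/2}\|f\|_{\Omega_1}$.

Use the first bound for $k\ge k_0$, with $k_0$ large in terms of $\eta$, and the second for $k<k_0$. After decreasing $c$, we obtain $\|f\|_{F\cap\Omega_0}\le(\eta/C_2)\|f\|_{\Omega_1}$ for all $k\ge 1$. Adding $\|f\|_{\Omega_0\setminus F}$ and using (20) proves (17). □

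Theorem 1 needs no bound on the growth of $f$ between $\Omega_0$ and $\Omega$. Such growth affects the admissible size of $F$ only through the iterated logarithm $L$.

## 4. LIMITED-OBSERVATIONS ANALYSIS

### 4.1. A posteriori error bounds

**Theorem 2.** Let $k\ge1$, $0<\epsilon\le\mathrm e^{-\mathrm e}$, $u\in\mathcal H$, $\eta\in(0,1]$ and $\delta\in(0,\frac12]$, with observations as in Section 2.2. Consider the bound
$$\|u-w\|_{\Omega_0}\le(1+\eta)\Delta(w)+\epsilon.\tag{21}$$
There is $C=C(\Omega,\Omega_0,\eta)$ such that the following hold.

(i) If $w\in L^2(\Omega)$ is fixed before the points are drawn and $M\ge CQ\log(1/\delta)$, then (21) holds with probability at least $1-\delta$.

(ii) If $\mathcal V$ is a fixed background of type $(P,n)$ and
$$M\ge CQ\big[P\log(2nQ)+\log(1/\delta)\big],\tag{22}$$
then, with probability at least $1-\delta$, (21) holds for all $w\in\mathcal V$ simultaneously.

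(iii) For every $M$ and every fixed $w\in L^2(\Omega)$,
$$\big(\mathbb E\,\Delta(w)^2\big)^{1/2}\le3\|u-w\|_\Omega+2\sigma.$$

*Proof.* Put $\eta'=\eta/4$. We use Theorem 1 with parameters $\eta'$ and $\epsilon/2$, which changes $Q$ by a bounded factor. Let $\tau=c/Q<1$ be the admissible measure. Write $\|f\|_M^2=M^{-1}\sum_m|f(x_m)|^2$.

For $w$ given, set $A_s=\{x\in\Omega:|u(x)-w(x)|^2>s\}$, and define
$$t=\inf\{s\ge0:|A_s|\le\tau\},\qquad F=A_t.$$
Then $|F|\le\tau$, and $|A_s|>\tau$ for $0\le s<t$. We claim that, with the stated probabilities,
$$\|u-w\|_M^2\ge(1-\eta')\int_\Omega\min\{|u-w|^2,t\}\ge(1-\eta')\|u-w\|^2_{\Omega\setminus F}.\tag{23}$$
The second inequality is immediate, and so is the first if $t=0$.

In case (i), the variables $\min\{|u-w|^2(x_m),t\}/t$ are independent, lie in $[0,1]$, and have mean at least $\tau$. By Chernoff's inequality, (23) fails with probability at most $\exp(-\eta'^2M\tau/2)\le\delta$.

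In case (ii), we use the relative Vapnik–Chervonenkis inequality [21, Theorem 5.1]. Let $\mathbb P_M$ be the empirical measure. For a family of sets with growth function $\mathsf S$, with probability at least $1-\delta$, every member $A$ satisfies
$$|A|-\mathbb P_M(A)\le2\sqrt{|A|\,\big(\log\mathsf S(2M)+\log(4/\delta)\big)/M}.\tag{24}$$
For $w=w_\mu$, the condition $x\in A_s$ reads
$$|u(x)b(\mu)-a(\mu,x)|^2-s|b(\mu)|^2>0.$$
This is a polynomial inequality of degree at most $2n+1$ in $(\mu,s)\in\mathbb R^{P+1}$. Warren's bound [22, Corollary 2.1] states that $m\ge j$ real polynomials of degree at most $D$ in $j$ variables have at most $(8\mathrm eDm/j)^j$ sign patterns. Hence
$$\mathsf S(2M)\le\big(16\mathrm e(2n+1)M/(P+1)\big)^{P+1}.$$
Under (22), inequality (24) therefore gives $\mathbb P_M(A_s)\ge(1-\eta')|A_s|$ whenever $|A_s|\ge\tau$. Integration over $0<s<t$ proves (23). Measurability causes no difficulty: we may use rational $s$ and a countable dense set of $\mu$, because both sides of (21) are continuous in $\mu$.

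Now let $v\in\mathcal H$. Then $u-v\in\mathcal S_k(\Omega)$ and $\|u-v\|_\Omega\le2$. Theorem 1 and (23) give
$$\begin{aligned}\|u-w\|_{\Omega_0}&\le(1+\eta')\|u-v\|_{\Omega\setminus F}+\epsilon+\|v-w\|_\Omega\\&\le\frac{1+\eta'}{\sqrt{1-\eta'}}\,\|u-w\|_M+(2+\eta')\|v-w\|_\Omega+\epsilon .\end{aligned}$$
The first coefficient is at most $1+\eta$, and $\|u-w\|_M\le\mathcal E(w)+\sigma$. Taking the infimum over $v$ proves (21).

Finally, $u\in\mathcal H$ implies $\rho(w)\le\|u-w\|_\Omega$, so
$$\Delta(w)\le\|u-w\|_M+2\|u-w\|_\Omega+2\sigma.\tag{25}$$
Since $\mathbb E\|u-w\|_M^2=\|u-w\|_\Omega^2$, this proves (iii). □

Part (i) certifies a PBDW estimate by fresh readings, however that estimate was obtained. At fixed confidence, it needs $O(k+(\log\log1/\epsilon)^2)$ readings in three dimensions, up to a factor $\min\{L,\log2k\}$ in the first term. Part (ii) allows the same readings to serve for both fitting and certification. Part (iii) bounds the overestimation in terms of the error on $\Omega$.

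### 4.2. A priori error analysis

**Theorem 3.** Under the assumptions of Theorem 2(ii), let $\hat w\in\mathcal V$ satisfy $\Delta(\hat w)\le\inf_{\mathcal V}\Delta+\epsilon$. For every $t>0$, with probability at least $1-\delta-t^{-2}$, the certificate (21) holds for $\hat w$, and
$$\|u-\hat w\|_{\Omega_0}\le(1+\eta)\Big[(t+2)\inf_{w\in\mathcal V}\|u-w\|_\Omega+2\sigma\Big]+5\epsilon.$$

*Proof.* Fix $w\in\mathcal V$ whose distance to $u$ in $L^2(\Omega)$ is within $\epsilon/(t+2)$ of the infimum. By Markov's inequality and (25),
$$\Delta(w)\le(t+2)\|u-w\|_\Omega+2\sigma$$
with probability at least $1-t^{-2}$. Apply (21) to $\hat w$ and use $\Delta(\hat w)\le\Delta(w)+\epsilon$. □

No inf-sup constant appears, and the sensors are placed without reference to the background. At fixed confidence, an $N$-dimensional space needs $O(NQ\log2Q)$ readings. The Galerkin model of Section 2.3 needs $O(PQ\log(2NQ))$ readings, which is less than $N$ when $N$ is large relative to $P$ and $Q$.

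The estimator differs from PBDW in that it penalizes the distance to $\mathcal H$. Its computation is convex for a linear background and a fixed wavenumber, but not in general.

*Remark 1.* If only $\|u\|_\Omega\le U$ is known, scaling replaces $\log\log(1/\epsilon)$ by $\log\log(U/\epsilon)$. If the physical field is uniformly within $\sigma'$ of a member of $\mathcal H$, replace $\sigma$ by $\sigma+\sigma'$ and add $\sigma'$ to (21). A transducer with a compactly supported profile reads point values of a convolution of the field. If the equation holds on the correspondingly enlarged domain, the results apply to this filtered field.

## 5. LOWER BOUNDS

We consider the simplest task, which is to certify the estimate $w=0$. A *test* takes at most $M$ readings and then accepts or rejects. It may choose each sensor using earlier readings and internal randomness. We call it *valid* if it has two properties:

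- It accepts with probability at least $2/3$ when $u=0$ and the readings are exact.
- It accepts with probability at most $1/3$ whenever $u\in\mathcal H$ and $\|u\|_{\Omega_0}\ge\epsilon$, for every admissible choice of reading errors.

Suppose that $\sigma=\epsilon/\lambda$ with $\lambda>8$. Theorem 2(i), with $\eta=1$ and tolerance $\epsilon/2$, shows that accepting when $\mathcal E(0)\le\sigma$ is a valid test with $M=O(Q)$.

**Theorem 4.** Fix $\lambda\ge1$. There are $c,\epsilon_0>0$, depending only on $\Omega,\Omega_0,\lambda$, such that the following hold for $k\ge1$ and $\epsilon\le\epsilon_0$, even if the wavenumber is known to equal $k$.

(a) Every valid test based on point readings with precision $\sigma=\epsilon/\lambda$ requires
$$M\ge c\Big[(\log\log1/\epsilon)^{d-1}+(k/\log2k)^{(d-1)/2}\Big].$$

(b) Every valid deterministic test, even one based on exact values of arbitrary linear functionals, requires
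$$M\ge c\,(k+\log1/\epsilon)^{d-1}.$$

*Proof.* Choose the origin and $r_0<r_1$ so that $B_{r_0}\subset\Omega_0$ and $\Omega\subset B_{r_1}$.

For (a), suppose that a random field $u\in\mathcal H$ always has $\|u\|_{\Omega_0}=\epsilon$, and that
$$\mathbb P(|u(x)|>\sigma)\le\beta\qquad\text{for every }x\in\Omega.$$
Let the sensor return zero wherever $|u|\le\sigma$. Fix the internal randomness of the test and consider the points that it queries when all readings vanish. With probability at least $1-M\beta$, the run on $u$ is identical. Validity therefore requires $M\ge1/(3\beta)$. We construct two such random fields.

*A beam.* Write $x=(x',x_d)$ and consider the complex-source beam
$$U(x)=\int_{S^{d-1}}\mathrm e^{ikx\cdot\omega-k(1-\omega_d)}d\omega=(2\pi)^{d/2}\mathrm e^{-k}z^{1-d/2}J_{d/2-1}(z),$$
where $z=k(a+ib)$ and $(a+ib)^2=|x|^2-1-2ix_d$.

Comparing real and imaginary parts gives $|x'|^2=(1+a^2)(1-b^2)$. Thus $|b|\le1$ and $a^2\le|x|^2$, so that $1-|b|\ge c|x'|^2$ on any fixed ball. The standard Bessel estimate gives
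$$|U|\le C(1+|z|)^{-(d-1)/2}\mathrm e^{-k(1-|b|)}.$$
Treating $|b|\ge\frac12$ and $|b|<\frac12$ separately, we obtain, on any fixed ball,
$$|U(x)|\le Ck^{-(d-1)/2}\mathrm e^{-ck|x'|^2}.\tag{26}$$

The measure $\mathrm e^{-k(1-\omega_d)}d\omega$ has mass comparable to $k^{-(d-1)/2}$. After normalization, $k(1-\omega_d)$ and $\sqrt k|\omega'|$ have bounded means. Factoring out $\mathrm e^{ikx_d}$ therefore shows that
$$|U(x)|\ge ck^{-(d-1)/2}\qquad\text{for }|x'|\le ck^{-1/2},\ |x_d|\le c.\tag{27}$$

Translate $U$ by $(\zeta,0)$, where $\zeta$ is uniform in the ball of radius $r_0/2$ in $\mathbb R^{d-1}$. Let $u$ be this translate, normalized so that $\|u\|_{\Omega_0}=\epsilon$. By (26) and (27), $\|u\|_\Omega\le C\epsilon\le1$, and
$$|u(x)|\le C\epsilon\, k^{(d-1)/4}\mathrm e^{-ck|x'-\zeta|^2}.$$
So $|u(x)|>\sigma$ requires $|x'-\zeta|^2\le C\log(2k)/k$. We may thus take $\beta=C(\log(2k)/k)^{(d-1)/2}$.

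This gives the second term in (a). It also gives the first if $k\ge L^3$, so we now assume $k<L^3$.

*A narrow cone.* We use an analogue of the Mittag-Leffler function. Let $\theta$ be the angle between $x$ and a unit vector $\omega_0$. The zonal harmonics are defined by
$$G(z,\theta)=\frac{1-z^2}{(1-z\mathrm e^{i\theta})^{d/2}(1-z\mathrm e^{-i\theta})^{d/2}}=\sum_{\ell\ge0}Z_\ell(\cos\theta)z^\ell .$$
They satisfy $|Z_\ell|\le C(\ell+1)^{d-2}$, and their mean square on the sphere is at least one. Put
$$r=4|x|/r_0,\qquad s=k^2|x|^2/4,\qquad\psi_b(s)=\sum_{j\ge0}\frac{\Gamma(b)(-s)^j}{j!\,\Gamma(b+j)}.$$
The function $\psi_b$ is a normalized Bessel function, with $|\psi_b(s)|\le1$ for $b\ge1$ and $s\ge0$. For $0<\gamma\le\frac12$, define
$$h(x)=\sum_{\ell\ge0}\frac{r^\ell Z_\ell(\cos\theta)}{\Gamma(1+\gamma\ell)},\qquad U(x)=\sum_{\ell\ge0}\psi_{\ell+d/2}(s)\frac{r^\ell Z_\ell(\cos\theta)}{\Gamma(1+\gamma\ell)}.$$
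Both series converge locally uniformly, and $U$ solves the Helmholtz equation with wavenumber $k$.

We first bound $U$ outside a cone. Let $\mathcal C$ be Hankel's contour, consisting of the unit circle and the two sides of $(-\infty,-1]$. For $r<1$, Hankel's formula for $1/\Gamma$ gives
$$h(x)=\frac1{2\pi i}\int_{\mathcal C}\mathrm e^\zeta\zeta^{-1}G(r\zeta^{-\gamma},\theta)\,d\zeta .$$
If $\theta\ge2\pi\gamma$, the points $r\zeta^{-\gamma}\mathrm e^{\pm i\theta}$ make an angle of at least $\pi\gamma$ with the positive axis. Their distance from $1$ is thus at least $\sin\pi\gamma\ge2\gamma$. The formula extends analytically to all $r>0$, and gives $|h|\le C\gamma^{-d}$ at such points of $B_{r_1}$.

Comparison of power series gives $\psi_b(s)=1-s\int_0^1t^{b-1}\psi_2(s(1-t))\,dt$. This yields Vekua's formula [23],
$$U(x)=h(x)-s\int_0^1t^{d/2-1}\psi_2(s(1-t))\,h(tx)\,dt.$$
Since $\theta$ is constant along the segment from $0$ to $x$,
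$$|U(x)|\le Ck^2\gamma^{-d}\qquad\text{for }x\in\Omega\text{ with }\theta\ge2\pi\gamma\text{ or }x=0.\tag{28}$$

We next bound $U$ everywhere. The inequality $y^a\le\mathrm e^y\Gamma(1+a)$, with $a=\gamma\ell$ and $y=C^{1/\gamma}$ for large $C$, gives $\sup_\Omega|U|\le\exp\exp(C_3/\gamma)$. Choose $\gamma=C_3/L$, so that $\sup_\Omega|U|\le1/\epsilon$.

For a lower bound, take $\ell=\lfloor\mathrm e^{1/(3\gamma)}\rfloor$. If $\epsilon_0$ is small, then $\gamma\le\frac12$ and $\ell\ge\max\{2,k^2r_0^2\}$, because $k<L^3$. The alternating series then gives $\psi_{\ell+d/2}(s)\ge\frac12$ on $B_{r_0}$. Also $\Gamma(1+\gamma\ell)\le\ell^{\gamma\ell}\le\mathrm e^{\ell/3}$. Orthogonality on the annulus $r_0/2<|x|<r_0$, where $r\ge2$, yields
$$\|U\|_{\Omega_0}\ge c\,2^\ell\mathrm e^{-\ell/3}\ge c\,\mathrm e^{\ell/3}.$$
For small $\epsilon_0$, this exceeds both $1$ and $\lambda$ times the right side of (28).

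Thus $u=\epsilon U/\|U\|_{\Omega_0}$ belongs to $\mathcal H$, and $|u|\le\sigma$ outside the cone $\theta<2\pi\gamma$. Choosing $\omega_0$ uniformly on the sphere gives $\beta\le C\gamma^{d-1}=CL^{1-d}$. This proves (a).

*Deterministic tests.* Let $X_n$ consist of the fields $\mathsf E_kg$, where $g$ is a spherical polynomial of degree at most $n$. Then $\dim X_n\ge cn^{d-1}$. If $n\le kr_0/4-d$, then (7), (8) and the trace estimate give $\|v\|_\Omega\le C\|v\|_{\Omega_0}$ on $X_n$.

For arbitrary $n$, we use the identity
$$(2\nu+2)\mathcal I_\nu(X)-X\mathcal I_\nu'(X)=X^2J_{\nu+1}(X)^2+2\nu\,\mathcal I_{\nu+1}(X)\ge0.$$
It holds because both sides vanish at zero and have derivative $2X^2J_\nu J_{\nu+1}$. Thus $X^{-2\nu-2}\mathcal I_\nu(X)$ is nonincreasing, and $\|v\|_\Omega\le(r_1/r_0)^{n+d/2}\|v\|_{\Omega_0}$ on $X_n$.

For small $\epsilon_0$, these two bounds provide some $n\ge c(k+\log1/\epsilon)$ such that $\epsilon\|v\|_\Omega\le\|v\|_{\Omega_0}$ on $X_n$. If $M<\dim X_n$, some $v\in X_n$ with $\|v\|_\Omega=1$ annihilates all the functionals that the test uses on the zero field. The test accepts this $v$, although $\|v\|_{\Omega_0}\ge\epsilon$. This proves (b). □

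At fixed $k$, and for fixed $\lambda>8$, the optimal number of validation readings is therefore of exact order $(\log\log1/\epsilon)^{d-1}$. Uniformly in both parameters, the upper and lower bounds differ by at most a factor $C(\log2k)^{d-1}$.

*Remark 2.* The beam also shows that the order $k^{-(d-1)/2}$ in Proposition 3 is sharp. Let $F=B_R\cap\{|x'|\le Tk^{-1/2}\}$, so that $|F|\le CT^{d-1}k^{-(d-1)/2}$. By (26) and (27), $\|U\|_{B_R}\le C\|U\|_{B_1}$, whereas $\|U\|_{B_R\setminus F}/\|U\|_{B_1}\to0$ as $T\to\infty$, uniformly in $k$.

## 6. CONCLUSIONS AND PERSPECTIVES

For a source-free Helmholtz field with a known norm bound, the misfit at a few random points gives a rigorous interior error bound. Neither the boundary conditions nor the exact wavenumber is needed. Compared with any deterministic test, random sampling reduces the dependence on frequency from $k^{d-1}$ to essentially $k^{(d-1)/2}$. It reduces the dependence on the tolerance from a power of $\log(1/\epsilon)$ to the same power of $\log\log(1/\epsilon)$.

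The results have several limits. The error is controlled on an interior subdomain only. The reliability constant in (21) is explicit, but we have not computed the constant in the sample size. The randomized lower bound assumes finite precision. We have not closed the logarithmic gap in $k$, and we do not claim that the product of $P$ and $Q$ in (22) is optimal.

Proposition 4 and the sampling argument make no use of the equation. They give the count $(\log\log1/\epsilon)^{d-1}$, with a larger reliability constant, for any model whose differences of solutions satisfy (5) with a fixed constant. Inequalities of this kind are known for divergence-form equations with a given Lipschitz coefficient [24]. Our high-frequency argument relies on rotational symmetry, and its extension to variable media remains open.
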